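# An Exact Mean Square Consensus Threshold for Single-Input Agents with Interval-Stable Dynamic Protocols over Undirected Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical stabilizable single-input discrete-time agents on a connected undirected graph whose channels carry independent multiplicative white noises. Li and Chen gave a sufficient condition for mean square consensus under a static gain. We let all agents run the same linear time-invariant dynamic protocol, still sending one scalar per channel and step, and obtain necessary and sufficient conditions. Consensus is attainable by an interval-stable protocol (one that is nominally stable between the extreme nonzero Laplacian eigenvalues) if and only if the agents' topological entropy is below a threshold determined by the network alone. If the eigenvalues of the agents outside the unit circle are real, a second threshold is exact without interval stability. For bounded degrees and variances, the first threshold is at least of the order of the square root of the spectral gap, divided by a squared logarithm. On a cycle of $N$ agents with equal, fixed, positive variances its order is exactly $1/(N\log^2N)$, whereas the earlier condition admits only $O(N^{-2})$.

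**Keywords:** Consensus, multiplicative noise, dynamic protocol, Mahler measure, potential theory.

## 1 Introduction

Unstable agents can agree only if the network removes their disagreement faster than their dynamics amplify it. Fading, packet loss and random quantization make this harder. They act as multiplicative noise, so stronger coupling also injects stronger disturbances. A basic question is how much instability a given uncertain network can tolerate.

Li and Chen [1, Theorem 1] considered single-input agents $(A,B)$ on an undirected graph with independent channel uncertainties. They proved that a static protocol achieves mean square consensus if, for some $\alpha>0$,

$$(\alpha\lambda_i-1)^2+\alpha^2\sigma^2\lambda_i<\frac1{M(A)^2},\qquad i=2,N. \tag{1}$$

Here $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues, $M(A)$ is the Mahler measure, and $\sigma^2$ is the largest sum of the two variances on an edge. Condition (1) is only sufficient. It also forces

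$$M(A)<\frac{\lambda_N+\lambda_2}{\lambda_N-\lambda_2}. \tag{2}$$

If $A$ has no eigenvalue inside the unit circle, (2) is necessary for every static gain, even over ideal channels [2]. For such agents, no sharper analysis of static gains can pass it.

In this paper we keep the agents and channels of [1] and give each agent a copy of one linear time-invariant filter. Our main result, Theorem 1, replaces (1) by $\log M(A)<h_{\mathcal I}$, where $h_{\mathcal I}$ is an extremal value of a Green function and depends only on the graph and the variances. This condition is necessary and sufficient among protocols that are nominally stable on all of $[\lambda_2,\lambda_N]$, a class that contains the design of [1]. If the eigenvalues of $A$ outside the unit circle are real, a second number $h_\Lambda\ge h_{\mathcal I}$ is the exact threshold without that restriction.

We then make the thresholds explicit in several ways. Corollary 1 is a closed-form sufficient condition that contains (1) as a special case. Corollary 2 solves the extremal problem for $h_\Lambda$ on vertex-transitive graphs with two distinct nonzero eigenvalues and equal variances. For bounded degrees and variances and small $\lambda_2$, Theorem 2 raises the admissible entropy from the $O(\lambda_2)$ allowed by (2) to order at least $\sqrt{\lambda_2}/\log^2(1/\lambda_2)$. Theorem 3 shows that this order is exact for $h_{\mathcal I}$ on cycles with equal, fixed, positive variances.

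The closest earlier works are the following. Static protocols over fading and lossy channels are studied in [3,4]. In [4], an exact condition is found for single-input agents when all links share one i.i.d. loss process. Two scalar agents with correlated noises are treated exactly in [5]. For ideal channels, dynamic filters are known to relax the consensus condition [6,7], a fact tied to gain margin theory [8]. Yarotsky [9] describes stationary stochastic gradient methods by contours and their conformal maps, and accelerates them using contours with a corner. Our use of contours, and the lens in Theorem 2, follow that idea. The main step here is the converse. It shows that several unstable poles and non-injective frequency responses can be reduced to one pole and one Jordan contour, for all channels simultaneously. It rests on a theorem of Hedenmalm and Shimorin on Hele-Shaw flow [10]. A related link between that flow and holomorphic discs appears in [12].

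Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 proves the exact conditions, and Section 5 estimates the threshold. Section 6 gives an example and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notations

We write $\mathbb D$ for the open unit disc, $\hat{\mathbb C}$ for the Riemann sphere, $\rho(\cdot)$ for the spectral radius and $e_i$ for the coordinate vectors. The mean of $\phi$ over the unit circle is $\langle\phi\rangle$. A meromorphic function is *real* if $f(\bar\zeta)=\overline{f(\zeta)}$. The Green function $g_D$ of a domain $D$ is normalized by $g_{\mathbb D}(z,0)=-\log|z|$. The Mahler measure is $M(A)=\prod_j\max\{1,|\lambda_j(A)|\}$, and $\log M(A)$ is the topological entropy.

### 2.2 Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes, with adjacency entries $a_{ij}\in\{0,1\}$. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and real orthonormal eigenvectors $\psi_l$. Put

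$$\Lambda=\{\lambda_2,\dots,\lambda_N\},\qquad \mathcal I=[\lambda_2,\lambda_N].$$

The next estimate is of a known type [13]. We include a proof.

**Lemma 1.** For every node $m$, $\ \sum_{l\ge2}\psi_l(m)^2\lambda_l^{-1/2}\le1+\log^+(1/\lambda_2)$.

**Proof.** Let $\xi=\sum_{0<\lambda_l\le x}\psi_l(m)\psi_l$ and $\nu(x)=\xi_m=\|\xi\|^2\le1$. Then $\xi^T\mathcal L\xi\le x\nu$. Since $\xi\perp\mathbf 1$, a simple path leads from $m$ to a node where $\xi\le0$. Telescope the squared positive part of $\xi$ along this path. The Cauchy–Schwarz inequality gives $\nu^2\le\sqrt{x\nu}\cdot2\sqrt\nu$, so $\nu(x)\le2\sqrt x$. The sum in the lemma equals $\frac12\int_{\lambda_2}^\infty\nu(x)x^{-3/2}dx$. Use $\nu\le2\sqrt x$ for $x\le1$ and $\nu\le1$ for $x>1$. ∎

### 2.3 Potential Theory

We use Littlewood's subordination principle: if $\phi$ is subharmonic near $\bar{\mathbb D}$ and $\varphi:\bar{\mathbb D}\to\bar{\mathbb D}$ is holomorphic with $\varphi(0)=0$, then $\langle\phi\circ\varphi\rangle\le\langle\phi\rangle$. We also need the Hedenmalm–Shimorin theorem, in its obstacle problem form.

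**Lemma 2** ([10]; see also [11, Section 4])**.** Let $\phi$ be real-analytic on $\mathbb D$, with $\nabla^2\phi>0$ and $\log\nabla^2\phi$ subharmonic. For $t>0$, let $U_t$ be the largest subharmonic minorant of $\phi-t\log|z|$, and let

$$D_t=\{z\in\mathbb D:\ U_t(z)<\phi(z)-t\log|z|\}.$$

Suppose that every $D_t$ is relatively compact in $\mathbb D$. Then $D_t$ is a Jordan domain that contains $0$ and has real-analytic boundary. Moreover, $U_t$ is continuous on $\mathbb D$ and harmonic on $D_t$.

The sets $D_t$ are the Hele-Shaw domains of the weight $\nabla^2\phi$.

## 3 Uncertain Channels and Problem Formulation

The agents are

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R,\quad i=1,\dots,N. \tag{3}$$

They all run the same real finite-dimensional protocol

$$\begin{aligned}
y_i&=Kx_i+Hv_i,& r_i&=\textstyle\sum_ja_{ij}[1+\Delta_{ij}(k)](y_i-y_j),\\
v_i(k+1)&=A_cv_i+B_cr_i,& u_i&=C_cv_i+D_cr_i,
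\end{aligned} \tag{4}$$

where $y_i$ is scalar. Without the state $v_i$, this is the protocol of [1]. The following assumptions, which are those of [1], hold throughout.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** The $\Delta_{ij}(k)$ are independent over ordered pairs and times, with mean zero and variances $\sigma_{ij}^2$.

**Assumption 3.** $\mathcal G$ is connected and undirected.

Put $\sigma^2=\max_{a_{ij}=1}(\sigma_{ij}^2+\sigma_{ji}^2)$. The protocol *achieves mean square consensus* if $\mathbf E\{\|x_i-x_j\|^2+\|v_i-v_j\|^2\}\to0$ for all $i,j$ and all initial states. Define

$$\bar A=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix},\qquad \bar B=\begin{bmatrix}BD_c\\B_c\end{bmatrix},\qquad \bar K=\begin{bmatrix}K&H\end{bmatrix}.$$

The protocol is *interval-stable* if $\bar A+\lambda\bar B\bar K$ is Schur for every $\lambda\in\mathcal I$.

**Remark 1.** Interval stability means that, over ideal channels, the protocol works on every connected weighted undirected graph with nonzero Laplacian eigenvalues in $\mathcal I$. The design of [1] has this property, because (1) is convex in $\lambda_i$ and so its Lyapunov inequality holds on all of $\mathcal I$.

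Let $G(z)=\bar K(zI-\bar A)^{-1}\bar B$, and call $f(\zeta)=1/G(1/\zeta)$ the *symbol* of the protocol. Then $f(0)=\infty$, and

$$\begin{aligned}
\det(zI-\bar A-\lambda\bar B\bar K)&=\det(zI-\bar A)\,(1-\lambda G(z)),\\
\bar K(zI-\bar A-\lambda\bar B\bar K)^{-1}\bar B&=\frac1{f(1/z)-\lambda}.
\end{aligned} \tag{5}$$

The network enters through the $N\times N$ matrix $\Phi(w)$ with nonnegative entries

$$\Phi_{im}(w)=\sum_ja_{ij}\sigma_{ij}^2\left|\sum_{l\ge2}\frac{(\psi_l(i)-\psi_l(j))\psi_l(m)}{w-\lambda_l}\right|^2,\qquad w\in\hat{\mathbb C}\setminus\Lambda.$$

The next lemma is the mean square small gain theorem [14,15] in our setting.

**Lemma 3.** Protocol (4) achieves mean square consensus if and only if $\bar A+\lambda\bar B\bar K$ is Schur for all $\lambda\in\Lambda$ and $\rho(\langle\Phi\circ f\rangle)<1$.

**Proof.** Let $Y=[\psi_2,\dots,\psi_N]$ and apply $Y^T\otimes I$ to the stacked states $(x_i,v_i)$. Put

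$$\mathcal A=\mathrm{diag}_{l\ge2}(\bar A+\lambda_l\bar B\bar K),\qquad b_i=Y^Te_i\otimes\bar B,\qquad c_{ij}=(e_i-e_j)^TY\otimes\bar K.$$

By Assumption 2, the second moment $P$ of the resulting error evolves under $\mathcal S+\mathcal R$, where

$$\mathcal SP=\mathcal AP\mathcal A^T,\qquad \mathcal RP=\sum_iq_i(P)b_ib_i^T,\qquad q_i(P)=\sum_ja_{ij}\sigma_{ij}^2c_{ij}Pc_{ij}^T.$$

Consensus is equivalent to $\rho(\mathcal S+\mathcal R)<1$. For maps preserving the positive semidefinite cone, this holds if and only if $\rho(\mathcal S)<1$ and $\rho((I-\mathcal S)^{-1}\mathcal R)<1$ [16]. The last operator has the same nonzero eigenvalues as the matrix with entries $q_i((I-\mathcal S)^{-1}b_mb_m^T)$. By Parseval's identity and (5), this matrix is $\langle\Phi\circ f\rangle$. ∎

Summing a column of $\Phi$ edge by edge gives

$$\sum_i\Phi_{im}(w)\le\sigma^2\sum_{l\ge2}\frac{\lambda_l\psi_l(m)^2}{|w-\lambda_l|^2}, \tag{6}$$

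with equality when all variances are equal. If the graph is also vertex-transitive, all column sums coincide, and

$$\rho(\langle\Phi\circ f\rangle)=\sigma^2\langle\phi_0\circ f\rangle,\qquad \phi_0(w)=\frac1N\sum_{l\ge2}\frac{\lambda_l}{|w-\lambda_l|^2}. \tag{7}$$

## 4 Exact Consensus Conditions over Uncertain Channels

### 4.1 The Thresholds

Let $S$ be $\mathcal I$ or $\Lambda$. Let $\Pi:X\to\hat{\mathbb C}\setminus S$ be a universal covering, with $X=\mathbb D$ or $X=\mathbb C$, $\Pi(0)=0$ and $\Pi'(0)>0$. By symmetry, $\Pi$ is real. The arc $(\mathbb R\cup\{\infty\})\setminus\mathcal I$ has a unique lift $\iota$ with $\iota(0)=0$, and this lift is real-valued. Put $p=\iota(\infty)\ne0$.

Consider Jordan domains $D$ that are relatively compact in $X$, are symmetric about the real axis, have real-analytic boundary, and contain $0$ and $p$. Let $\mu_D$ be the harmonic measure of $D$ at $p$. Define

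$$h_S=\sup\left\{g_D(p,0):\ \rho\Big(\int\Phi\circ\Pi\,d\mu_D\Big)<1\right\}. \tag{8}$$

This number depends only on the graph and the variances.

For $S=\mathcal I$ the covering is one-to-one. In that case (8) ranges over curves that enclose $[\lambda_2,\lambda_N]$ but not the origin. It maximizes the exterior Green function at the origin, subject to a bound on the average of $\Phi$ under the equilibrium measure of the curve.

Call $f$ *$S$-admissible* if it is real and meromorphic near $\bar{\mathbb D}$, omits $S$ on $\bar{\mathbb D}$, and satisfies $f(0)=\infty$ and $\rho(\langle\Phi\circ f\rangle)<1$. An admissible function may be far from injective and may have many zeros. The next two lemmas compare it with the domains in (8).

**Lemma 4.** Let $\phi_1,\dots,\phi_N$ be finite sums of squared moduli of real holomorphic functions on $X$. Let $f$ be holomorphic near $\bar{\mathbb D}$ with values in $X$, with $f(0)=p$ and $\langle\phi_i\circ f\rangle<1$ for all $i$. Let $\zeta_1,\dots,\zeta_q\in\mathbb D$, $q\ge1$, be zeros of $f$, repeated at most according to multiplicity, and put $\eta=\sum_j\log(1/|\zeta_j|)$. Then some domain $D$ of the above type satisfies

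$$g_D(p,0)\ge\eta,\qquad \int\phi_i\,d\mu_D<1\quad(i=1,\dots,N).$$

**Proof.** *Step 1: Hele-Shaw domains.* Restrict to a relatively compact disc in $X$, centered at $0$ and containing $f(\bar{\mathbb D})$, and rescale it to $\mathbb D$. The $\phi_i$ are now bounded. Add to each of them

$$\frac{\epsilon}{1-|z|^2}=\epsilon\sum_{k\ge0}|z^k|^2,$$

with $\epsilon>0$ so small that the hypotheses $\langle\phi_i\circ f\rangle<1$ persist. It suffices to treat these larger functions.

For a probability vector $\tau$, let $\phi_\tau=\sum_i\tau_i\phi_i$. Its Laplacian is positive and is a locally uniformly convergent sum of squared moduli of holomorphic functions. Hence $\log\nabla^2\phi_\tau$ is subharmonic. For $t>0$, let $U$ and $D$ be the minorant and the set that Lemma 2 associates with $(\phi_\tau,t)$.

The function $\epsilon/(1-|z|^2)-t\log|z|$ is convex in $\log|z|$. It has its minimum at a radius $\varrho_t<1$, and $\varrho_t\to0$ as $t\to0$. Replacing it by its minimum value on $|z|<\varrho_t$ produces a subharmonic minorant. Therefore $D\subset\{|z|<\varrho_t\}$, and Lemma 2 applies. The domain $D$ is symmetric because $\phi_\tau$ is.

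*Step 2: an extremal property.* For holomorphic $F:\mathbb D\to\mathbb D$ with $F(0)=p$, put

$$c_\tau(F)=\sup_{s<1}\langle\phi_\tau(F(s\,\cdot))\rangle .$$

This is lower semicontinuous under locally uniform convergence. Since the means increase with $s$, it is either finite and affine in $\tau$, or infinite for all $\tau$.

Let $E=\phi_\tau-t\log|z|-U$, which is nonnegative and is positive exactly on $D$. If a finite Blaschke product $b$ divides $F$, then

$$V=U\circ F+t\log|F/b|=\phi_\tau\circ F-E\circ F-t\log|b|$$

is subharmonic. The sub-mean value inequality on circles approaching the unit circle gives

$$U(p)+t\log|p|\le c_\tau(F)+t\log|b(0)|. \tag{9}$$

Let $\mathcal F$ consist of the pairs $(F,r)$ with $F$ as above, $|p|\le r\le1$, and $F(r)=0$ if $r<1$. It is compact by Montel's theorem. For such a pair take $b=(r-\zeta)/(1-r\zeta)$, so that $b(0)=r$. We claim that exactly one pair gives equality in (9).

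If $p\notin D$, the constant pair $(p,1)$ gives equality, and if $p\in D$ it does not. If $p\in D$, let $F_D$ be the real Riemann map onto $D$ with $F_D(0)=p$ and $F_D(r_D)=0$, where $r_D=e^{-g_D(p,0)}\ge|p|$. This pair gives equality, since $V$ is then harmonic and $E\circ F_D$ vanishes on the unit circle.

Now let a nonconstant $F$ give equality. Then the circular means of $V$ are constant, so $V$ is harmonic, and the circular means of $E\circ F$ tend to zero. On the open set $F^{-1}(\mathbb D\setminus\bar D)$ we have $\nabla^2V=(\nabla^2\phi_\tau)(F)|F'|^2$, so this set is empty. As $F$ is an open map, $F(\mathbb D)\subset D$, and in particular $p\in D$.

It follows that $U\circ F$ is harmonic and $F/b$ has no zeros. Thus $g_D(F,0)+\log|b|$ is harmonic. For each $\epsilon'>0$ there is $C$ with $g_D(\cdot,0)\le\epsilon'+CE$ on $D$. Hence the circular means of $g_D(F,0)+\log|b|$ tend to zero, and its value at $0$ gives $r=r_D$. The self-map $F_D^{-1}\circ F$ of $\mathbb D$ fixes $0$ and $r$, so it is the identity. This proves the claim.

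*Step 3: a saddle point.* For $\theta=(\tau,t)$ with $t\ge0$, and $P=(F,r)\in\mathcal F$, put

$$J(P,\theta)=c_\tau(F)+t(\eta+\log r),\qquad W(\theta)=\min_{P\in\mathcal F}J(P,\theta).$$

As an infimum of affine functions, $W$ is upper semicontinuous. For $t>0$, Step 2 gives $W=U(p)+t\log|p|+t\eta$. Applying (9) to $f$, with $b$ vanishing at the $\zeta_j$, gives $W<1$.

Choose $\varrho<1$ with $|f|<\varrho$ on $\bar{\mathbb D}$. The maximum principle gives $|p|<\varrho e^{-\eta}$ and $U(p)\le\max_{|z|=\varrho}\phi_\tau-t\log\varrho$. Hence $W\to-\infty$ as $t\to\infty$, uniformly in $\tau$. For small $t\ge0$, Step 1 gives $W=\phi_\tau(p)+t\eta$. So $W$ attains its maximum $W^*<1$ at some $\theta^*$ with $t^*>0$. Let $P^*=(F^*,r^*)$ be the unique minimizer there.

Fix any $\theta$. For $0<s<1$, let $P_s$ be the minimizer at $(1-s)\theta^*+s\theta$. Then

$$W^*\ge(1-s)J(P_s,\theta^*)+sJ(P_s,\theta),\qquad J(P_s,\theta^*)\ge W^*.$$

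It follows that $J(P_s,\theta)\le W^*$. Since $J(\cdot,\theta)$ is bounded below, it also follows that $J(P_s,\theta^*)\to W^*$ as $s\to0$. Compactness, lower semicontinuity and uniqueness give $P_s\to P^*$. Therefore

$$J(P^*,\theta)\le W^*<1\quad\text{for every }\theta.$$

Letting $t\to\infty$ shows that $\log(1/r^*)\ge\eta>0$. So $F^*$ is the Riemann map of a Hele-Shaw domain $D$ with $g_D(p,0)\ge\eta$. Taking $\theta=(e_i,0)$ gives $\int\phi_i\,d\mu_D<1$. ∎

**Lemma 5.** Let $f$ be $S$-admissible, and let $\zeta_1,\dots,\zeta_q\in\mathbb D$, $q\ge1$, be zeros of $f$, repeated at most according to multiplicity. If $S=\Lambda$, assume that they are real. Then $\sum_j\log(1/|\zeta_j|)<h_S$.

**Proof.** For $s>1$ close to $1$, $f(s\zeta)$ is admissible and has the zeros $\zeta_j/s$. So it suffices to prove the weak inequality.

Lift $f$ to a map $\tilde f$ into $X$ with $\tilde f(0)=p$. If $S=\mathcal I$, then $\Pi$ is injective and $\tilde f(\zeta_j)=0$. If $S=\Lambda$, then $f([-1,1])$ is a connected subset of $\mathbb R\cup\{\infty\}$ that contains $\infty$ and avoids $\lambda_2$ and $\lambda_N$. It therefore avoids $\mathcal I$. Hence $\tilde f=\iota\circ f$ on $[-1,1]$, and again $\tilde f(\zeta_j)=0$. Lifting preserves multiplicities.

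Put $\Gamma=\langle\Phi\circ f\rangle$ and $d=(I-\Gamma)^{-1}\mathbf 1$. Then $d>0$ and $\Gamma d<d$ entrywise. Apply Lemma 4 to $\tilde f$ and $\phi_i=((\Phi\circ\Pi)d)_i/d_i$. The resulting domain satisfies $(\int\Phi\circ\Pi\,d\mu_D)\,d<d$, so it is feasible in (8). ∎

We can now state the main result.

**Theorem 1.** Let Assumptions 1–3 hold.

1. An interval-stable protocol (4) achieving mean square consensus exists if and only if
$$\log M(A)<h_{\mathcal I}.$$
2. A protocol (4) achieving mean square consensus exists if
$$\log M(A)<h_\Lambda .$$
If all eigenvalues of $A$ outside the closed unit disc are real, this condition is also necessary.

In both cases one can take $H=0$, so that the channels carry only $K(x_i-x_j)$. In the first case one can also take $A_c$ Schur.

**Proof.** Let $S=\mathcal I$ in part 1 and $S=\Lambda$ in part 2.

We first check that $h_S>0$. For large $c$, the function $f=c-(c-\lambda_2/2)/\zeta$ omits $\mathcal I$ on $\bar{\mathbb D}$ and has a zero in $(0,1)$. For $\lambda\in\mathcal I$,

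$$\langle|f-\lambda|^{-2}\rangle=\frac1{(\lambda-\lambda_2/2)(2c-\lambda-\lambda_2/2)}\to0\qquad(c\to\infty).$$

By (6), $f$ is admissible for large $c$, and Lemma 5 gives $h_S>0$.

*Necessity.* We may assume $M(A)>1$. By Lemma 3 and the second identity in (5), the symbol $f$ of the protocol is $S$-admissible. Take $\lambda=\lambda_2$ in the first identity. It shows that each eigenvalue $z_j$ of $A$ with $|z_j|>1$ is a pole of $G$, of order at least its algebraic multiplicity. So the points $1/z_j$ are zeros of $f$, and Lemma 5 gives $\log M(A)=\sum_j\log|z_j|<h_S$.

*Sufficiency.* If $A$ is Schur, use the zero protocol. Otherwise choose a feasible $D$ in (8) with $g_D(p,0)>\log M(A)$. Composing its real Riemann map with $\Pi$ gives an admissible $F$ with $F(r)=0$ and $0<r<1/M(A)$.

We may take $F$ rational. Indeed, $T=1/(F-\lambda_2)$ is holomorphic near $\bar{\mathbb D}$ and vanishes at $0$. Let $T_k$ be its Taylor polynomials, rescaled so that $T_k(r)=T(r)$. Then $\lambda_2+1/T_k$ vanishes at $r$ and converges to $F$ uniformly on $\bar{\mathbb D}$ in the spherical metric. It is therefore admissible for large $k$. If $S=\mathcal I$, Rouché's theorem shows that $r$ remains its only zero in $\bar{\mathbb D}$, and is simple.

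Let $z_1,\dots,z_m$ be the eigenvalues of $A$ with $|z_j|\ge1$, and let $s=(rM(A))^{1/m}<1$. Put

$$b(\zeta)=\pm\prod_{j=1}^m\frac{s(1/z_j-\zeta)}{1-s^2\zeta/\bar z_j},\qquad \varphi=\frac{r-b}{1-rb},\qquad f=F\circ\varphi,$$

with the sign chosen so that $b(0)=r$. The map $\varphi$ is real, sends $\bar{\mathbb D}$ into $\mathbb D$ and fixes $0$. By subordination, $\langle\Phi\circ f\rangle\le\langle\Phi\circ F\rangle$ entrywise, so $f$ is admissible. It vanishes at each $1/z_j$, at least to the multiplicity of $z_j$. Hence, in lowest terms,

$$\frac1{f(1/z)}=\frac{q(z)}{\chi(z)d(z)},\qquad \chi(z)=\prod_j(z-z_j),\qquad \deg q<m+\deg d,$$

with $q,d$ real polynomials and $d$ monic.

Write $A=\mathrm{diag}(A_u,A_s)$, where $A_u$ has the eigenvalues $z_j$. The pair $(A_u,B_u)$ is controllable, so some $K=[K_u\ \ 0]$ gives $K(zI-A)^{-1}B=z^{m-1}/\chi(z)$. Set $H=0$, and let $(A_c,B_c,C_c,D_c)$ be the companion realization of the proper filter $q/(z^{m-1}d)$. The symbol of this protocol is $f$, and

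$$\det(zI-\bar A-\lambda\bar B\bar K)=\det(zI-A_s)\,z^{m-1}(\chi d-\lambda q).$$

Since $f$ omits $S$ and $q,\chi d$ are coprime, this polynomial has no root in $|z|\ge1$ for $\lambda\in S$. Lemma 3 gives consensus. If $S=\mathcal I$, the zeros of $f$ in $\bar{\mathbb D}$ are exactly those of $b$, with the same multiplicities, so $A_c$ is Schur. ∎

**Remark 2.** The design of [1] is interval-stable, so (1) implies $\log M(A)<h_{\mathcal I}$. Applying Theorem 1 to scalar agents gives $h_{\mathcal I}\le h_\Lambda$. The theorem allows stable and marginal modes and accounts for each variance separately. The proof of Lemma 4 also shows that the supremum in (8) may be restricted to a family of Hele-Shaw domains with finitely many real parameters.

**Remark 3.** The hypothesis of real eigenvalues in part 2 cannot be deleted. If $\Lambda$ has at least three points, then $X=\mathbb D$ and $h_\Lambda\le\log(1/|p|)$ for all variances. Compose $\Pi$ with a real automorphism of $\mathbb D$ that sends $0$ to $p$. Since $\hat{\mathbb C}\setminus\Lambda$ has no Green function, Myrberg's theorem [17, Chapter XI] says that $\sum\log(1/|\zeta|)$ diverges over the zeros of this covering. Dilation and rational approximation give symbols that omit $\Lambda$ and have arbitrarily large such sums. Their minimal realizations are agents of arbitrarily large Mahler measure. By Lemma 3, each reaches consensus when the variances are small enough.

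### 4.2 Explicit Conditions

Elliptical contours give a condition in the same data as (1).

**Corollary 1.** An interval-stable protocol achieving mean square consensus exists if, for some $\alpha>0$ and $0\le\beta<1$,

$$(\alpha\lambda_i-1)^2+\frac{1+\beta}{1-\beta}\,\alpha^2\sigma^2\lambda_i<\left(\frac{(1+\beta)M(A)}{M(A)^2+\beta}\right)^2,\qquad i=2,N. \tag{10}$$

**Proof.** We may assume $M=M(A)>1$. By convexity, (10) holds on all of $\mathcal I$. Put

$$\gamma=\alpha(M+\beta/M),\qquad c=(M+\beta/M)(1-\alpha\lambda),\qquad f=\frac{M+\beta/M-1/\zeta-\beta\zeta}{\gamma}.$$

Then $f(1/M)=0$ and $1/(f-\lambda)=-\gamma\zeta/(1-c\zeta+\beta\zeta^2)$. By (10), $|c|<1+\beta$ for $\lambda\in\mathcal I$, so $f$ omits $\mathcal I$. Moreover,

$$\langle|f-\lambda|^{-2}\rangle=\frac{\gamma^2(1+\beta)}{(1-\beta)((1+\beta)^2-c^2)}. \tag{11}$$

Thus (10) says that $\sigma^2\lambda\langle|f-\lambda|^{-2}\rangle<1$. By (6), $f$ is $\mathcal I$-admissible. Apply Lemma 5 and Theorem 1. ∎

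**Remark 4.** The case $\beta=0$ of (10) is (1). For $\sigma=0$, letting $\beta\to1$ recovers the gain margin bound $M(A)<(\sqrt{\lambda_N}+\sqrt{\lambda_2})/(\sqrt{\lambda_N}-\sqrt{\lambda_2})$; compare [6,8].

The optimal contour can be found explicitly on graphs such as $K_{n,n}$ with $n\ge2$ and the Petersen graph.

**Corollary 2.** Let $\mathcal G$ be vertex-transitive with equal positive variances. Suppose that $\Lambda$ consists of two points $\lambda_2<\lambda_N$, with multiplicities $m_2,m_N$. Let $M=M(A)>1$, and let the eigenvalues of $A$ outside the closed unit disc be real. Put

$$\nu_i=\frac{\sigma^2m_i\lambda_i}N\quad(i=2,N),\qquad x_0=\frac12\log\frac{\nu_2}{\nu_N},\qquad P(\zeta)=\frac{M^2-1}{|M\zeta-1|^2}.$$

There are unique reals $c_0,c_1$ such that $x=\operatorname{arsinh}(c_0+c_1P)$ satisfies

$$\langle x\rangle=x_0,\qquad \langle Px\rangle=x_0+2\log(\lambda_N/\lambda_2). \tag{12}$$

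A protocol (4) achieving mean square consensus exists if and only if

$$2\sqrt{\nu_2\nu_N}\,\langle\cosh x\rangle<\nu_2+\nu_N+(\lambda_N-\lambda_2)^2. \tag{13}$$

**Proof.** The map $(c_0,c_1)\mapsto(\langle x\rangle,\langle Px\rangle)$ is the gradient of a strictly convex superlinear function on $\mathbb R^2$, so it is a bijection.

By Theorem 1, applied also to the scalar agent with pole $M$, and by Lemma 5, a protocol exists if and only if some $\Lambda$-admissible $f$ vanishes at $1/M$. Substitute $e^Z=(f-\lambda_N)/(f-\lambda_2)$. The real functions $f$ that omit $\Lambda$, with $f(0)=\infty$ and $f(1/M)=0$, correspond to the real functions $Z$ holomorphic near $\bar{\mathbb D}$ with $Z(0)=0$ and $Z(1/M)=\log(\lambda_N/\lambda_2)$. Equivalently, $\tilde x=x_0+2\operatorname{Re}Z$ is a real-analytic function on the unit circle that is invariant under conjugation and satisfies (12).

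We have

$$\frac{\lambda_N-\lambda_2}{f-\lambda_2}=1-e^Z,\qquad \frac{\lambda_N-\lambda_2}{f-\lambda_N}=e^{-Z}-1 .$$

By (7), admissibility is therefore (13) with $\tilde x$ in place of $x$. Finally, $x$ is itself such a function, and it is optimal because

$$\langle\cosh\tilde x\rangle\ge\langle\cosh x\rangle+\langle(c_0+c_1P)(\tilde x-x)\rangle=\langle\cosh x\rangle.\qquad∎$$

## 5 Dependence on the Communication Graph

### 5.1 General Undirected Graphs

**Theorem 2.** Under Assumptions 2 and 3, let $\ell=4+\log((\lambda_N+\sigma^4)/\lambda_2)$. Then

$$\frac{\sqrt{\lambda_2}}{18\sqrt{\lambda_N}+45\sigma^2\ell^2}\ \le\ h_{\mathcal I}\ \le\ \log\frac{\sqrt{\lambda_N}+\sqrt{\lambda_2}}{\sqrt{\lambda_N}-\sqrt{\lambda_2}},$$

where the right side is $+\infty$ if $\lambda_2=\lambda_N$.

**Proof.** The right side is the Green function of $\hat{\mathbb C}\setminus\mathcal I$ at $(\infty,0)$, which dominates that of every subdomain.

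For the lower bound, put

$$a=\frac{\lambda_2}2,\qquad \sqrt R=2\sqrt{\lambda_N}+5\sigma^2\ell^2,\qquad \kappa=\frac12+\frac1\ell\le\frac34,$$

and consider the map onto the exterior of a lens,

$$F=\frac{a-R\omega}{1-\omega},\qquad \omega=\Big(\frac{1-\zeta}{1+\zeta}\Big)^{1/\kappa}.$$

On $\mathbb D$ we have $|\arg\omega|<\pi-\theta$, where $\theta=\pi/(\kappa\ell)$. So $F$ omits $[a,R]$. Also $F(0)=\infty$, and $F$ has a zero $r\in(0,1)$ with

$$\log(1/r)=2\operatorname{artanh}\big((a/R)^\kappa\big)\ge2(a/R)^\kappa .$$

For $\lambda\in\mathcal I$, let $u=(\lambda-a)/(R-\lambda)$, so that $u\le4\lambda/(3R)\le1/3$. Then

$$\frac1{F-\lambda}=\frac1{R-\lambda}\Big(1-\frac{1+u}{u+\omega}\Big),$$

and the last fraction is bounded and has mean $1$. On the unit circle write $(1-\zeta)/(1+\zeta)=\mathrm iy$. Normalized arc length becomes $dy/(\pi(1+y^2))\le dy/\pi$. Hence

$$\langle|F-\lambda|^{-2}\rangle\le\frac{(1+u)^2}{(R-\lambda)^2}\,\frac2\pi\int_0^\infty\frac{dy}{u^2-2uy^{1/\kappa}\cos\theta+y^{2/\kappa}}=\frac{(1+u)^2u^\kappa}{(\lambda-a)^2}\,\frac{2\kappa\cot\theta}{\sin\kappa\pi}.$$

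Here we used, with $t=\pi-\theta=\pi/(2\kappa)$, the classical integral

$$\int_0^\infty\frac{x^{\kappa-1}dx}{1+2x\cos t+x^2}=\frac{\pi\sin((1-\kappa)t)}{\sin t\,\sin\kappa\pi}.$$

Now $\lambda-a\ge\lambda/2$, $u^\kappa\le\sqrt u$, and $2\kappa\cot\theta/\sin\kappa\pi\le0.51\ell$. Therefore

$$\lambda\langle|F-\lambda|^{-2}\rangle\le\frac{4.2\,\ell}{\sqrt{\lambda R}}.$$

Since $\lambda_N\ge1$, the bound in Lemma 1 is at most $\ell$. By (6), each column sum of $\langle\Phi\circ F\rangle$ is at most $4.2\sigma^2\ell^2/\sqrt R<1$. Dilation does not increase these means, so $F(s\zeta)$ is admissible for $r<s<1$. Lemma 5, with $s\to1$, gives $h_{\mathcal I}\ge2(a/R)^\kappa$.

Finally, $R\le(4+25\ell^4)(\lambda_N+\sigma^4)$, so $R/a\le\ell^4e^\ell\le e^{5\ell/2}$. Thus

$$2(a/R)^\kappa\ge2e^{-5/2}\sqrt{a/R}\ge\tfrac19\sqrt{\lambda_2/R}.\qquad∎$$

### 5.2 Cycles

The constants in Theorem 2 are not optimized. The squared logarithm, however, cannot be improved.

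**Theorem 3.** Let $\mathcal G$ be the cycle on $N\ge4$ nodes, with all variances equal to $\sigma^2/2>0$. There are positive constants $c_\sigma,C_\sigma$, depending only on $\sigma$, such that

$$\frac{c_\sigma}{N\log^2N}\le h_{\mathcal I}\le\frac{C_\sigma}{N\log^2N}.$$

Moreover, if any protocol (4), interval-stable or not, achieves mean square consensus, then $M(A)^2-1<2\pi^2/(\sigma^2N)$.

**Proof.** Put $\delta=\sqrt{\lambda_2}=2\sin(\pi/N)$. Theorem 2 gives the lower bound and shows that $h_{\mathcal I}$ is finite. So we may take $N$ large for the upper bound. Below, $C$ denotes absolute constants.

View a feasible domain in (8) as a subset $D$ of $\hat{\mathbb C}\setminus\mathcal I$. Let $\mu$ be its harmonic measure at $\infty$, and let $h=g_D(\infty,0)$. By (7), $\int\phi_0\,d\mu<\sigma^{-2}$. Use the coordinates

$$w=\lambda_2+\xi^2,\qquad \xi=x+\mathrm iy,\quad y\ge0,\qquad \varrho=|\xi|,\qquad t=y+\delta .$$

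*Step 1: if $\varrho\le1/4$, then $\phi_0(w)\ge1/(128\pi t)$.* By symmetry let $x\ge0$. The numbers $2\sin(\pi j/N)$, $0\le j\le N/2$, are square roots of eigenvalues, and they increase in steps of at most $\delta$. At least $t/\delta$ of them lie in $[x+t,x+3t]$. For each such number $s$, put $s'=\sqrt{s^2-\delta^2}$. Then

$$|w-s^2|=|\xi-s'|\,|\xi+s'|\le4t\cdot2s .$$

So $\phi_0\ge1/(64N\delta t)$, and $N\delta\le2\pi$.

*Step 2: test functions.* For $\sqrt\delta\le r\le1$, let $G_r$ be the Green function of $\hat{\mathbb C}\setminus[\lambda_2,\lambda_2+r^2]$ with pole at $0$. Put $W=\sqrt{1-r^2/\xi^2}$ with $\operatorname{Re}W>0$, and $W_0=\sqrt{1+r^2/\delta^2}\in[r/\delta,2r/\delta]$. Then

$$G_r=\log\Big|\frac{W_0+W}{W_0-W}\Big|=\operatorname{artanh}\frac{2W_0\operatorname{Re}W}{W_0^2+|W|^2}.$$

Put $k_r=G_r(\infty)-G_r$. Since $G_r-g_D(\cdot,0)$ is harmonic in $D$, we have $\int k_r\,d\mu=h$. We claim that

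$$k_r\le\frac{C\delta}r\min\Big\{1,\frac{r^2}{\varrho^2}\Big\}-\frac{\delta y}{2\varrho^2}\,\mathbf 1_{\{\delta\le\varrho\le r\}}. \tag{14}$$

If $\varrho\ge2r$, then $|W-1|\le r^2/\varrho^2$, and the gradient of $G_r$ in $W$ is at most $C/W_0$ on $|W|\le2$. If $\varrho\le2r$, use $G_r(\infty)\le C\delta/r$ and $G_r\ge0$. If also $\varrho\ge\delta$, then $|W|\le W_0$ and

$$\operatorname{Re}W\ge\operatorname{Re}\sqrt{-r^2/\xi^2}=ry/\varrho^2 .$$

Hence $G_r\ge\operatorname{Re}W/W_0\ge\delta y/(2\varrho^2)$. This proves (14).

*Step 3: averaging over scales.* Let

$$Q=\frac1\delta\int_{\sqrt\delta}^1k_r\log\frac1r\,\frac{dr}r,\qquad\text{so that}\qquad \int Q\,d\mu=\frac{h\log^2(1/\delta)}{8\delta}.$$

We bound $Q$ by (14) in three ranges.

- If $\varrho\ge1/4$, then $Q\le C$.
- If $\varrho\le\delta^{3/4}$, then $Q\le C\delta^{-1/2}\log(1/\delta)\le C/t$.
- Otherwise put $Z=\varrho^{-1}\log(1/\varrho)$. Since $\frac12\log(1/\delta)\ge\frac23\log(1/\varrho)$, integration gives $Q\le CZ-yZ^2/9$. Also $\delta Z\le C$. Hence $Q\le CZ-tZ^2/9\le C/t$.

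By Step 1, $Q\le C(1+\phi_0)$ in all cases. Integrating against $\mu$ gives $h\le C(1+\sigma^{-2})\delta/\log^2(1/\delta)$, which is the upper bound.

For the last assertion we use the standard argument of [18]. Let $M(A)>1$, and let $f$ be the symbol of the protocol. The function $1+\lambda_2/(f-\lambda_2)$ is holomorphic on $\bar{\mathbb D}$ and equals $1$ at $0$. It vanishes, with multiplicity, at the reciprocals of the eigenvalues of $A$ outside the closed unit disc. Dividing by the corresponding Blaschke product gives $\lambda_2^2\langle|f-\lambda_2|^{-2}\rangle\ge M(A)^2-1$. Since $\lambda_2$ is a double eigenvalue, Lemma 3 and (7) give $2\sigma^2(M(A)^2-1)<N\lambda_2\le4\pi^2/N$. ∎

## 6 Numerical Example

Take the six-node cycle used in [1], whose nonzero eigenvalues are $1,1,3,3,4$. Let $x_i(k+1)=2x_i(k)+u_i(k)$, and let every variance be $0.05$, so that $\sigma^2=0.1$. Since $M(A)=2>5/3$, condition (2) fails, and no static gain achieves consensus even without noise.

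For $\alpha=0.38$ and $\beta=0.5$, the left side of (10) equals $0.42772$ at $\lambda_2$ and $0.44368$ at $\lambda_N$. Both values are below the right side, $4/9$. The symbol in the proof of Corollary 1 is realized by $y_i=x_i$ and

$$u_i(k)=0.25\,u_i(k-1)-0.855\,r_i(k).$$

By (11), the values of $\langle|f-\lambda|^{-2}\rangle$ at $\lambda=1,3,4$ are approximately $7.215$, $1.020$ and $2.489$. Then (7) gives $\rho(\langle\Phi\circ f\rangle)\approx0.508$, and Lemma 3 confirms mean square consensus.

## 7 Conclusions

For stabilizable single-input agents on undirected networks with independent multiplicative noises, we have determined exactly when a common interval-stable dynamic protocol can achieve mean square consensus. The agents enter only through their Mahler measure. When the eigenvalues outside the unit circle are real, an exact threshold also holds without interval stability. On cycles with equal, fixed, positive variances, interval-stable protocols tolerate entropy of order exactly $1/(N\log^2N)$.

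In general the thresholds are given by the extremal problem (8), not by a closed formula. For non-real unstable eigenvalues without interval stability we have no exact condition. Time-varying, agent-dependent and nonlinear protocols, and vector-valued messages, are not covered by our converse.
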